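# Torn Updates in Hybrid-DCA: Nearly Tight Limits on the Number of Lock-Free Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hybrid-DCA and PASSCoDe, the cores of a node read and update a shared vector one feature at a time, so a core may see only pieces of another core's update. We determine the worst-case cost of this up to a logarithmic factor. First, we construct ridge regression problems with $n$ orthonormal data points on which the local solver diverges in expectation. Sixteen cores suffice for $\lambda\le 1/n$, and eight for $\lambda\le1/n^2$. The cores run at equal speed, half of them starting one pass late, and for large $n$ the published delay conditions hold. Next, suppose that the data have unit norm and squared spectral norm at most $\rho$, and that no update is torn into more than $V$ pieces. Let $\Lambda=\sqrt{n/(\rho V)}\geq 1$. For smooth losses and a bounded ratio of update times, we prove linear speedup up to order $\Lambda/\log(2\Lambda)$ cores. For $\rho\ge8$, $V\ge2$ and $\lambda n\le1$, we construct problems on which no number of cores and no constant damping gives a speedup beyond $O(\Lambda)$. Finally, if the times of the memory operations are also fixed in advance, a random relabelling of the features replaces $V$ by a logarithm in the positive result, with high probability.

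**Keywords:** dual coordinate ascent, lock-free algorithms, lower bounds, orthogonal series

## 1 Introduction

Large linear models are trained on clusters of multi-core nodes, so it matters how many cores of a node an algorithm can use. The usual task, for data $X=[x_1,\dots,x_n]$ and convex losses $\phi_i$, is

$$\min_w\ \frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\|w\|^2. \tag{1}$$

Stochastic dual coordinate ascent (Shalev-Shwartz and Zhang, 2013) stores a dual variable $\alpha_i$ for each point, together with the vector $v=X\alpha$. A step reads $v$ on the support of a random point and then adds a multiple of that point to $v$.

Hybrid-DCA (Pal et al., 2016) divides the data among nodes and lets $R$ cores on each node take such steps without locks. Its global guarantees rest on a local one: the cores reduce the expected error of their subproblem by a factor $\Theta<1$. The main hypothesis is

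$$(\gamma+1)^2\le \frac{\sqrt n}{6eM}. \tag{2}$$

Here $n$ counts the points on the node, $\gamma$ bounds the delay, and the constant $M$ is at most $\|X\|$ for unit-norm data. Condition (2) allows about $n^{1/4}$ cores. How far can this number be raised?

The answer depends on something that neither $\gamma$ nor $M$ measures. Only the individual additions to $v$ are atomic. A reader that runs alongside a writer sees the update on the features that the writer reaches first, and misses it on the rest. Even orthogonal points can then interact, through a partial inner product. Moreover, in a sparse format the time at which a core reaches a feature depends on the number of nonzeros before it. The data can therefore decide where an update is torn, without help from an adversarial scheduler.

Our contributions, all for unit-norm data, are as follows.

1. We construct orthonormal ridge regression data on which a constant number of equal-speed cores diverge (Theorem 4). Thus (2) is not sufficient for the algorithm as implemented.
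2. We show that with at most $V$ pieces per update, and $\|X\|^2\le\rho$, the worst-case limit on speedup is $\sqrt{n/(\rho V)}$ up to a logarithm. The impossibility result (Theorem 5) takes $n$, $\rho\ge8$ and $V\ge2$ to be powers of two with $\rho V\le n$. The matching guarantee (Theorem 8) assumes smooth losses and a bounded ratio of update times.
3. Under the last two assumptions, and with timing fixed in advance, we show that randomly relabelling the features removes the dependence on $V$ (Theorem 9).

## 2 Related Work

**Lock-free dual methods.** The local solver of Hybrid-DCA is PASSCoDe-Atomic. Hsieh et al. (2015) introduced it, observed that the vector read need not be a combination of data points, and defined $M$ for that reason. Their analysis and that of Pal et al. average over the sampled index while holding the vector read fixed. Mania et al. (2017) and Sun et al. (2017) pointed out that independence assumptions of this kind fail in real executions. Convergence failures of lock-free dual solvers have been reported in experiments (Zhang and Hsieh, 2016; Ioannou et al., 2019), as have scheduling-dependent failures of asynchronous Kaczmarz methods (Coleman, 2026).

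**Whole-coordinate reads.** In the model of Liu and Wright (2015), each update is either wholly seen or wholly missed. The closest earlier results are those of Cheung, Cole and Tao (2021a,b) for this model. Without independence assumptions, they prove linear speedup for a number of overlapping updates that in our notation is of order $\sqrt{n/\rho}$. They also show that the order $\sqrt n$ cannot be improved, using a scheduler that reacts to the execution. In their model asynchrony is harmless on orthonormal data, and our examples show that their guarantee does not transfer to a shared vector $v$. Our Lemma 6 adapts their idea of charging recursively bounded errors against progress.

**Orthogonal series.** Lemma 7 uses the dyadic argument behind the Rademacher–Menshov inequality (Kashin and Saakyan, 1989), in a form for several intervals that is close to the variational inequality of Lewko and Lewko (2012). The idea that a random rearrangement controls partial sums goes back to Garsia (1964).

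We know of no earlier published bound in terms of the number of pieces of an update, nor of a divergence example for this solver on orthonormal data.

## 3 Algorithm

### 3.1 Updates by the cores of a worker

After a change of sign and scale, the subproblem of a Hybrid-DCA worker is

$$\min_\alpha\ F(\alpha)=\sum_{i=1}^n h_i(\alpha_i)+\frac12\|X\alpha\|^2. \tag{3}$$

Each $h_i$ is a multiple of a shifted conjugate loss, plus a linear term that carries the vector received from the master. On a single node, (3) is the dual of (1), with $h_i(s)=\lambda n\,\phi_i^*(-s)$.

**Assumption 1.** We have $\|x_i\|=1$ for all $i$ and $\|X\|^2\le\rho$. Each $h_i$ is closed and $\mu$-strongly convex, with $\mu>0$, and $F$ is finite at the starting point.

Strong convexity holds when the losses are smooth. For ridge regression with labels $y_i$, we have $h_i(s)=\mu(s^2/2-y_is)$ and $\mu=\lambda n$.

Core $r$ owns a set $I_r$ of $m=n/R$ points. Initially $v=X\alpha$. Each core performs the following update $H$ times.

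1. Draw $i\in I_r$ uniformly.
2. Read $v_f$ for $f\in\operatorname{supp}x_i$, in increasing order, and form $\hat g=\sum_f x_{if}v_f$.
3. Compute the minimizer $\varepsilon$ of $h_i(\alpha_i+\varepsilon)+\hat g\varepsilon+\tau\varepsilon^2/2$, and add it to $\alpha_i$.
4. Atomically add $\varepsilon x_{if}$ to $v_f$ for $f\in\operatorname{supp}x_i$, in increasing order.

Here $\tau\ge1$ is a damping parameter, and $\tau=1$ gives the exact coordinate step. This covers both readings of the scaling parameter $\sigma$ of Pal et al. Applied to the whole quadratic term, as in their subproblem, $\sigma$ rescales $\mu$. Applied only to the step, as in their pseudocode, it equals $\tau$.

We write $a=\tau+\mu$, and we let $\mathcal E_H$ be the expectation of $F(\alpha)-\min F$ after all cores have finished. The output is $\Theta$-approximate when $\mathcal E_H\le\Theta\mathcal E_0$.

### 3.2 Schedules and torn updates

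A schedule may depend on the indices drawn so far, but not on future draws. Simultaneous events are ordered by core number.

**Definition 1.** Let $b\ge1$ be an integer. A schedule is *$b$-regular* if all cores start during $[0,1)$, no core pauses between updates, and every update lasts between $1/b$ and $1$ time units. It is *clocked* if the time of the $k$th access to $v$ by each core is fixed in advance.

The *lockstep* schedule applies when $R$ is even and all points have $\ell$ nonzeros. Each access to $v$ takes one tick, and steps 1 and 3 take no time. Half of the cores start at tick $0$ and the others at tick $\ell$. This schedule is clocked and 1-regular.

Consider an update on point $i$ and an update on point $j$ whose step was computed earlier. A feature common to $x_i$ and $x_j$ is *seen* if the addition for $j$ precedes the read for $i$, and *missed* otherwise. This splits $x_i^\top x_j$ into a *seen part* and a *missed part*.

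**Definition 2.** A schedule is *$V$-torn* if, for every such pair in every execution, the common features in increasing order form at most $V$ runs, each wholly seen or wholly missed.

Thus the reader and the writer overtake each other at most $V-1$ times. Whole-coordinate reads have $V=1$, and passes of constant speed over dense data have $V\le2$.

**Example.** Take two orthogonal points with four common features and signs $x_i\propto(-,+,-,+)$ and $x_j\propto(-,-,+,+)$. Pad each point with tiny entries on features that no other point uses, so that each common feature lies in a block of four nonzeros. Choose its position in the block by this table.

| | negative entry | positive entry |
|---|---|---|
| side $A$ (contains $i$) | 0 | 2 |
| side $B$ (contains $j$) | 1 | 3 |

If $j$ is read while $i$ is written in lockstep, only the second common feature is missed. The missed part is about $-1/4$, although $x_i^\top x_j=0$. With the roles exchanged it is about $+1/4$.

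## 4 Convergence Analysis

The analysis has two parts. We first turn the example into lower bounds, and then show that they are nearly the worst that can happen. The appendices contain the complete proofs.

### 4.1 Divergence under the lockstep schedule

Throughout this subsection, the points are split into halves $A$ and $B$. The early cores own $A$ and the late cores own $B$. The problem is ridge regression started at $\alpha=0$, with one of the two label vectors $y=\mathbf 1_A\pm\mathbf 1_B$.

**Lemma 3.** *Let $Z\in\{0,\pm1\}^{d_0\times n}$ have $k$ nonzeros in each column. For $i\in A$ and $j\in B$, let $C_{ij}$ count the rows $f$ with $Z_{fi}=1$ and $Z_{fj}=-1$. Suppose that, for some $\beta\in\{0,1\}$ and $c>0$,*

- *$Z^\top Z\mathbf 1_A=\beta k\mathbf 1_A$ and $Z^\top Z\mathbf 1_B=\beta k\mathbf 1_B$;*
- *all row and column sums of $C$ equal $ck$.*

*For each $\delta\in(0,1)$ there is a data matrix with $X^\top X=(1-\delta)Z^\top Z/k+\delta I$ for which the following holds under the lockstep schedule. Put*

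$$p=\frac{(1-\delta)\beta+\delta+\mu}{am},\qquad \kappa=\frac{(1-\delta)c}{am}.$$

*(a) If $\kappa>1-p/2$, then $\liminf_H\mathcal E_H^{1/H}>1$ for one of the two label vectors.*

*(b) In every case, $\limsup_H\mathcal E_H^{1/H}\ge(1-p)^2$ for one of the two label vectors.*

Taking the columns of $Z$ from a Hadamard matrix gives our first result.

**Theorem 4.** *Let $R$ be even and let $n$ be a multiple of $R$. There is a data matrix with $X^\top X=I$ for which the following holds under the lockstep schedule.*

*(a) If $R\ge8(\tau+\mu)(1-1/n)$, then $\liminf_H\mathcal E_H^{1/H}>1$ for one of the two label vectors.*

*(b) If $R\ge24(\tau+\mu)$, then the steps grow geometrically for both label vectors and every outcome of the draws.*

With exact steps, (a) applies to 16 cores when $\lambda\le1/n$ and to 8 cores when $\lambda\le1/n^2$. For large $H$ the output is then far worse than the starting point.

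In this example $M\le1$, $\gamma\le R$, and the Hessian is a multiple of the identity. For fixed $R$ and large $n$, the delay conditions of Pal et al. and Hsieh et al. therefore hold. What fails is their implicit assumption that the vector read is independent of the index drawn.

A sparser matrix $Z$ limits the number of pieces.

**Theorem 5.** *Let $n$, $\rho\ge8$ and $V\ge2$ be powers of two with $\rho V\le n$. Let $\mu>0$ and $\Lambda=\sqrt{n/(\rho V)}$. There is a data matrix with unit columns and $\|X\|^2\le\rho$ on which the lockstep schedule is $V$-torn and has the following property. For every even divisor $R$ of $n$ and every $\tau\ge1$, one of the two label vectors gives*

$$\limsup_H\mathcal E_H^{1/H}\ \ge\ \max\{0,\,1-64\mu\Lambda/n\}^2 .$$

*If $R\ge32(\tau+\mu)\Lambda$, one of them gives $\liminf_H\mathcal E_H^{1/H}>1$.*

### 4.2 Convergence under bounded tearing

Call a fixed matrix $N$ an *interference bound* if, in every execution, the seen and missed parts of $x_i^\top x_j$ are at most $N_{ij}$ in absolute value. Let $L=\max_j(\sum_iN_{ij}^2)^{1/2}$.

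**Lemma 6.** *Suppose that Assumption 1 holds, the schedule is $b$-regular, and*

$$b^3\left(\frac{R^2L^2}{a^2n}+\frac Rn\right)\le2^{-14}. \tag{4}$$

*Then*

$$\mathcal E_H\le\left(1+\frac{\mu R}{16\,an}\right)^{-\lceil H/b\rceil}\mathcal E_0. \tag{5}$$

The main difficulty is that the timing depends on the draws, so a step may depend on indices drawn after its own. We bound the error of a step by a sum over chains of overlapping updates. Each chain is evaluated at an iterate that precedes all of its draws.

The next lemma bounds $L$, with no dependence on the number of features.

**Lemma 7.** *Under Assumption 1, let $\Lambda=\max\{1,\sqrt{n/(\rho V)}\}$. Every $V$-torn schedule has an interference bound with $L\le5\sqrt n\,(1+\log_2\Lambda)/\Lambda$.*

**Theorem 8.** *Suppose that Assumption 1 holds and the schedule is $b$-regular and $V$-torn. With $\Lambda$ as in Lemma 7, inequality (5) holds whenever*

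$$R\le2^{-10}b^{-3/2}\,\frac{(\tau+\mu)\Lambda}{1+\log_2\Lambda}\qquad\text{and}\qquad R\le2^{-15}b^{-3}n.$$

The examples of Section 4.1 rely on a correlation between the sign of an entry and its position. A random relabelling destroys this correlation.

**Theorem 9.** *Suppose that Assumption 1 holds and each point has at most $\ell$ nonzeros. Fix $H\ge1$, $\eta\in(0,1)$ and a clocked, $b$-regular schedule. Then relabel the features by a uniformly random permutation. If*

$$R\le2^{-10}b^{-3/2}(\tau+\mu)\sqrt{\frac{n}{\rho\ln(4nH\ell/\eta)}}\qquad\text{and}\qquad R\le2^{-15}b^{-3}n,$$

*then (5) holds with probability at least $1-\eta$ over the permutation.*

## 5 Speedup Analysis

Let $b$ be constant, $\mu\le1$ and $n$ large. The standard guarantee for one core with exact steps is $\mathcal E_H\le(1-\mu/((1+\mu)n))^H\mathcal E_0$. We measure speedup by the factor gained in this exponent per unit of time.

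For $\tau=1$, inequality (5) is a speedup of order $R$, and Theorem 8 provides it up to order $\Lambda/\log(2\Lambda)$ cores. Theorem 5 shows that no choice of $R$ and $\tau$ guarantees a speedup beyond $O(\Lambda)$. Damping can stabilize more cores, but it slows them by the same factor.

In particular, let $\rho=8$ and $V=n^s$ with $0\le s<1$. The worst-case limit is then $n^{(1-s)/2}$, up to a logarithm. The $n^{1/4}$ of condition (2) is too cautious for $s<1/2$ and unsafe for $s>1/2$.

## 6 Conclusions

The number of pieces into which updates are torn determines, up to one logarithm, the worst-case speedup of the Hybrid-DCA local solver. Without a bound on this number, a constant number of cores can diverge on orthonormal data. For clocked, regular schedules, one random relabelling of the features restores a guarantee.

The examples are worst cases: they use padded data and a partition aligned with the start times. Our positive results do not cover the hinge loss. We do not know whether the logarithm in Theorem 8 is necessary, or whether Theorem 9 is tight.

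## Appendix A. Proofs of divergence

### A.1 Proof of Lemma 3

**The data.** Every point has $\ell=4d_0$ nonzeros, in one block of four for each row $f$ of $Z$. If $Z_{fi}\ne0$, block $f$ of point $i$ contains the shared feature $f$, with value $\sqrt{(1-\delta)/k}\,Z_{fi}$. Its position is given by the table in Section 3.2. All other nonzeros lie on features private to $i$, and their squares sum to $\delta$.

One ordering of the features realizes all these positions. For $f=1,2,\dots$, list the private features that must precede $f$ in block $f$, then $f$, and then the remaining private features of block $f$. The formula for $X^\top X$ is immediate.

**The missed parts.** Let phase $t$ consist of the ticks in $[t\ell,(t+1)\ell)$. Side $A$ reads in even phases and side $B$ in odd phases. A read in phase $t$ sees all steps from phases up to $t-2$ and none from phase $t$. It runs alongside the writes of the steps from phase $t-1$, which belong to the other side.

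Let $i\in A$ and $j\in B$. By the table, $j$ reaches a common feature $f$ before $i$ exactly when $Z_{fi}=1$ and $Z_{fj}=-1$, and there are no ties. With the reader's index first, the missed parts are therefore

$$U_{ji}=-\frac{(1-\delta)C_{ij}}k,\qquad U_{ij}=x_i^\top x_j+\frac{(1-\delta)C_{ij}}k .$$

Set the other entries of $U$ to zero.

Let $Q=X^\top X+\mu I$, so that the optimum is $\alpha^*=\mu Q^{-1}y$. Let $\xi^t=\alpha-\alpha^*$ after the steps of phase $t$, with $\xi^{-1}=\xi^{-2}=-\alpha^*$. A point $i$ drawn in phase $t$ receives the step

$$\varepsilon=-\frac1a\left(Q\xi^{t-1}-U(\xi^{t-1}-\xi^{t-2})\right)_i. \tag{6}$$

**The mean.** Each point of the reading side is drawn with probability $1/m$, independently of the past. By the hypotheses, $\mathbf 1_A$ and $\mathbf 1_B$ are eigenvectors of $Q$ with eigenvalue $pam$, and

$$U\mathbf 1_B=(1-\delta)c\,\mathbf 1_A,\qquad U\mathbf 1_A=-(1-\delta)c\,\mathbf 1_B .$$

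Hence $\mathbb E\xi^t$ is constant on each side. Let $A_h$ and $B_h$ be its two values after $h$ updates per core. Put $G_0=0$ and $G_h=B_h-B_{h-1}$. Taking expectations in (6) gives

$$A_{h+1}=(1-p)A_h+\kappa G_h,\qquad B_{h+1}=(1-p)B_h-\kappa(A_{h+1}-A_h).$$

The state $(A_h,B_h,G_h)$ thus evolves by the matrix

$$T=\begin{pmatrix}1-p&0&\kappa\\ \kappa p&1-p&-\kappa^2\\ \kappa p&-p&-\kappa^2\end{pmatrix},\qquad \det(zI-T)=z(z-1+p)^2+\kappa^2(z-1)^2 .$$

The two label vectors give initial states that are nonzero multiples of $(1,1,0)$ and $(1,-1,0)$. By Jensen's inequality,

$$\mathcal E_H\ge\frac{\mu n}4\,(A_H^2+B_H^2). \tag{7}$$

**The eigenvalues.** Note that $0<p\le1$. The characteristic polynomial is positive for $z\ge0$. It vanishes at $z=-r<0$ exactly when

$$\kappa^2=r\left(1-\frac p{r+1}\right)^2 .$$

The right side increases from $0$ to $\infty$ with positive derivative. So there is one real eigenvalue $-r$, it is simple, and $r>1$ exactly when $\kappa>1-p/2$. The product of all three eigenvalues is $-\kappa^2$. The other two are therefore complex conjugates of modulus $1-p/(r+1)\in[1-p,1)$.

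For (a), let $\psi$ be a left eigenvector for $-r$. If $\psi$ vanished on both initial states, it would be proportional to $(0,0,1)$. This is impossible, because the last row of $T$ is not proportional to $(0,0,1)$. So for one label vector the state is $(-r)^He+o(1)$, where $e\neq 0$ is a right eigenvector. The first two entries of $e$ are not both zero, since $\kappa>0$. Now (7) gives (a).

For (b), the two initial states cannot both lie on the real eigenline. One of them has a nonzero component in the invariant plane of the complex pair. For that label vector, the $H$th root of the norm of the state has upper limit at least $1-p$. Since $G_H=B_H-B_{H-1}$, the same holds for $(A_H,B_H)$, and (7) gives (b). ∎

### A.2 Proof of Theorem 4

Let $Z$ consist of $n$ distinct nonconstant columns of a Sylvester–Hadamard matrix of order $k>n$. These columns are balanced and orthogonal, so $C_{ij}=k/4$ for all $i\in A$ and $j\in B$. Lemma 3 applies with $\beta=1$ and $c=n/8$. Take $\delta=1/n$. Then $X^\top X=I$.

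(a) The condition $\kappa>1-p/2$ reads

$$\frac{n-1}8+\frac{1+\mu}2>\frac{an}R .$$

The left side exceeds $n/8+3/8$. By hypothesis, the right side is at most $n^2/(8(n-1))\le n/8+1/4$.

(b) Here $n\geq R\ge24$, so $\kappa=(1-\delta)R/(8a)>2.8$. Put $\theta=(1+\mu)/a\le1$. Let $s_t$ be the absolute value of the average of the $R/2$ steps in phase $t$, with $s_{-1}=0$. Initially $|\theta\xi_i|=s_0>0$ for all $i$.

The relevant entries of $U$ in each phase all equal $(1-\delta)/4$ or all equal $-(1-\delta)/4$. So (6) becomes $\varepsilon=-\theta\xi_i+\omega_t$, where $\omega_t$ does not depend on $i$ and $|\omega_t|=\kappa s_{t-1}$. The new value of $\theta\xi_i$ is a convex combination of its old value and $\omega_t$. The reading side was last updated in phase $t-2$ or not at all, so

$$s_t\ge\kappa s_{t-1}-\max\Big\{s_0,\ \kappa\max_{t'\le t-3}s_{t'}\Big\}\qquad(t\ge1).$$

Both $\kappa-1$ and $\kappa(1-1.8^{-2})$ exceed $1.8$. Induction gives $s_t\ge1.8\,s_{t-1}$. ∎

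### A.3 Proof of Theorem 5

Let $g$ be the least power of two with $g^2\ge2\Lambda^2$. Since $\Lambda^2$ is a power of two, $g\le2\Lambda$. Split $A$ into groups $A_1,\dots,A_g$ of size $n'=n/(2g)$, and split $B$ likewise.

We have $g^2V\le4n/\rho\le n/2$, so $gV/2<n'$. We can therefore choose distinct nonconstant rows $s_{u,l}$ of the Sylvester–Hadamard matrix of order $n'$, for $u\in[g]$ and $l\in[V/2]$.

For each triple $(u,u',l)\in[g]\times[g]\times[V/2]$, give $Z$ two rows. The first equals $s_{u',l}$ on $A_u$, equals $s_{u,l}$ on $B_{u'}$, and is zero elsewhere. The second is its negative.

Each column has $k=gV$ nonzeros, half of them positive. Each row has $n'/2$ entries of each sign on each side. Hence $Z\mathbf 1_A=Z\mathbf 1_B=0$, and all row and column sums of $C$ equal $kn'/4$. Lemma 3 applies with

$$\beta=0,\qquad c=\frac n{8g}\ge\frac n{16\Lambda},\qquad\delta=\min\{\mu,1/2\}.$$

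Rows from different triples are orthogonal, and every row has squared norm $n/g$. Thus $\|Z\|^2=2n/g$, and

$$\|X\|^2\le\max\{1,\ 2n/(g^2V)\}\le\rho .$$

Points on opposite sides share exactly $V$ features. Updates from the same side are wholly seen or wholly missed. So the schedule is $V$-torn.

If $R\ge32a\Lambda$, then $\kappa\ge R/(32a\Lambda)\ge1$, and Lemma 3(a) gives both claims. Otherwise $p\le2\mu R/(an)\le64\mu\Lambda/n$, and Lemma 3(b) gives the first claim. ∎

## Appendix B. Proofs of convergence

### B.1 Proof of Lemma 6

**One coordinate.** For $s\in\operatorname{dom}h_i$ and $g\in\mathbb R$, consider the $a$-strongly convex function

$$\varepsilon\mapsto h_i(s+\varepsilon)-h_i(s)+g\varepsilon+\tau\varepsilon^2/2 .$$

Let $\Delta_i(s,g)$ be its minimizer and $-W_i(s,g)$ its minimum. We use four standard facts:

$$W_i(s,g)\ge\tfrac a2\Delta_i(s,g)^2, \tag{8}$$

$$|\Delta_i(s,g)-\Delta_i(s',g')|\le|s-s'|+|g-g'|/a, \tag{9}$$

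$$W_i(s,g')\ge\tfrac12W_i(s,g)-(g-g')^2/(2a), \tag{10}$$

$$\sum_iW_i(\alpha_i,x_i^\top X\alpha)\ge\frac\mu a\,(F(\alpha)-\min F). \tag{11}$$

Fact (8) is strong convexity. For (9), write $s+\Delta_i=\operatorname{prox}_{h_i/\tau}(s-g/\tau)$; this proximal map is nondecreasing and $(\tau/a)$-Lipschitz.

For (10), put $\Delta=\Delta_i(s,g)$ and evaluate the function for $g'$ at $\Delta/2$. The value is at most $-W_i(s,g)/2-a\Delta^2/8+|g-g'||\Delta|/2$, and the last two terms sum to at most $(g-g')^2/(2a)$.

For (11), evaluate at $\varepsilon_i=(\mu/a)(\alpha_i^*-\alpha_i)$, where $\alpha^*$ minimizes $F$. Strong convexity of $h_i$ cancels the terms $\tau\varepsilon_i^2/2$, and convexity of $\frac12\|X\alpha\|^2$ gives the claim.

**One update.** An update $u$ has index $i_u$, reads $\hat g_u$, and computes its step $\varepsilon_u$ at time $c_u$. Just before that time, put $W_u=W_{i_u}(\alpha_{i_u},\hat g_u)$ and $e_u=x_{i_u}^\top X\alpha-\hat g_u$. Since $\tau\ge1=\|x_{i_u}\|^2$, the step changes $F$ by at most

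$$-W_u+e_u\varepsilon_u\ \le\ -\tfrac12W_u+e_u^2/a, \tag{12}$$

where we used (8).

**Epochs.** Epoch $t$ is the time interval $[t,t+1)$. Let $t(u)$ be the epoch in which $u$ starts, so that $u$ ends before time $t(u)+2$. A core starts at most $b$ updates per epoch.

Call a core *active* at $t$ if it has started fewer than $H$ updates before time $t$. An active core starts an update in epoch $t$. All cores are active when $t<H':=\lceil H/b\rceil$.

For each *slot* $(t,r,k)$ with $k\in[b]$, draw in advance an independent uniform index in $I_r$. Let the $k$th update that core $r$ starts in epoch $t$ use this index. The slot of an update is determined before its index is revealed, and no slot is used twice, so the law of the execution is unchanged.

Let $\alpha^t$ contain the steps computed before time $t$. Both $\alpha^t$ and the set of active cores are independent of the slots in epochs $t$ and later. Let $\Delta_i^t$ and $W_i^t$ be the values of $\Delta_i$ and $W_i$ at $(\alpha_i^t,x_i^\top X\alpha^t)$. Define

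$$\mathcal G_t=\frac1m\,\mathbb E\sum_{r\text{ active at }t}\ \sum_{i\in I_r}W_i^t,$$

with $\mathcal G_t=0$ for $t<0$.

For an integer $0\le q\le t(u)$, define

$$\mathcal P(u,q)=\{u':c_{u'}<c_u,\ t(u')\ge q-2\},\qquad Y(u,q)=\sum_{u'\in\mathcal P(u,q)}N_{i_ui_{u'}}|\varepsilon_{u'}| .$$

Updates that start before epoch $q-2$ are completely written before time $q-1$. Therefore

$$|e_u|\le Y(u,t(u)),\qquad|\hat g_u-x_{i_u}^\top X\alpha^q|\le Y(u,q). \tag{13}$$

In the second inequality, a step computed before time $q$ contributes its missed part, and a later step contributes its seen part. By (9),

$$|\varepsilon_u|\le|\Delta_{i_u}^q|+\sum_{u'\in\mathcal P(u,q):\ i_{u'}=i_u}|\varepsilon_{u'}|+Y(u,q)/a. \tag{14}$$

**Chains.** A *chain* is a sequence of updates $u_0,\dots,u_k$ with $u_{l+1}\in\mathcal P(u_l,q_l)$, where $q_l=\min_{l'\le l}t(u_{l'})$. The times $c_{u_l}$ decrease along a chain, so its members are distinct.

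Also, $u_{l+1}$ is computed before every earlier member of the chain, and hence before time $q_l+2$. Thus

$$q_l-2\le t(u_{l+1})\le q_l+1. \tag{15}$$

A chain therefore has at most $4bR$ extensions by one update, of which at most $4b$ belong to any given core. Put

$$\Psi_{ij}=12b\left(RN_{ij}^2/a^2+\mathbf 1[i=j]\right).$$

For the last member $u=u_k$ of a chain and $q=q_k$, inequality (14) and Cauchy–Schwarz give

$$\varepsilon_u^2\le3(\Delta_{i_u}^q)^2+\sum_{u'\in\mathcal P(u,q)}\Psi_{i_ui_{u'}}\varepsilon_{u'}^2,\qquad \frac{Y(u,q)^2}{a^2}\le\frac13\sum_{u'\in\mathcal P(u,q)}\Psi_{i_ui_{u'}}\varepsilon_{u'}^2 .$$

Apply the second inequality to $u_0$, and then apply the first repeatedly. The process ends because there are finitely many updates. With (8), we obtain

$$\frac{Y(u_0,t(u_0))^2}a\le2\sum_{k\ge1}\ \sum_{\text{chains }u_0,\dots,u_k}W_{i_{u_k}}^{q_k}\prod_{l<k}\Psi_{i_{u_l}i_{u_{l+1}}}. \tag{16}$$

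Define $\mathcal L_t=\mathbb E\sum_{u:\,t(u)=t}Y(u,t)^2/a$. To bound it, enlarge the sum in (16) to all sequences of distinct slots that start in epoch $t$ and satisfy (15). Retain the condition that the last core is active at $q_k$.

There are at most $4^k$ choices of epochs and $b^{k+1}$ choices of ranks within the epochs. Fix them, and write $q=q_k\in[t-2k,t]$. All the slots lie in epochs $q$ or later. Their indices are therefore independent of one another and of the history before time $q$. Summing over the cores bounds the expected contribution by

$$m^{-k-1}\,\mathbb E\sum_{i_0,\dots,i_k}\mathbf 1[\text{the owner of }i_k\text{ is active at }q]\;W_{i_k}^q\prod_{l<k}\Psi_{i_li_{l+1}}\ \le\ \Big(\frac1m\max_j\sum_i\Psi_{ij}\Big)^k\mathcal G_q .$$

Consequently

$$\mathcal L_t\le2b\sum_{k\ge1}\zeta^k\sum_{q=t-2k}^t\mathcal G_q,\qquad\zeta:=48b^2\left(\frac{R^2L^2}{a^2n}+\frac Rn\right). \tag{17}$$

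By (4), $b\zeta\le3/1024$.

**Progress.** Let core $r$ be active at $t$. Let $u$ be its first update that starts in epoch $t$, and let $i=i_u$. Let $\tilde u$ be the first update of coordinate $i$ that is computed at or after time $t$. It is either $u$ or the preceding update of core $r$. In both cases it finds $\alpha_i=\alpha_i^t$ and starts no earlier than time $t-1$.

The argument for (13) gives $|\hat g_{\tilde u}-x_i^\top X\alpha^t|\le Y(u,t)$. By (10),

$$W_{\tilde u}\ge\tfrac12W_i^t-Y(u,t)^2/(2a). \tag{18}$$

Each update serves as $\tilde u$ for at most two pairs $(t,r)$. The expected sum of $W_i^t$ over the active cores is $\mathcal G_t$.

**Summation.** Put $\omega=1+\mu/(16am)$, $\omega_t=\omega^{\min\{t,H'\}}$ and $\Phi_t=F(\alpha^t)-\min F$. All updates end before time $H+1$, so

$$\omega^{H'}\Phi_{H+1}-\Phi_0=\sum_{t=0}^H\Big[\omega_{t+1}(\Phi_{t+1}-\Phi_t)+(\omega_{t+1}-\omega_t)\Phi_t\Big].$$

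By (11), the second term in the bracket has expectation at most $\omega_t\mathcal G_t/16$. We bound the first term using (12):

- By (18), the terms $-W_u/2$ contribute at most $-\frac18\sum_t\omega_t(\mathcal G_t-\mathcal L_t)$ in expectation.
- By (13), the terms $e_u^2/a$ contribute at most $\omega^2\sum_t\omega_t\mathcal L_t$ in expectation.

Since $\omega\le17/16$, it follows that

$$\omega^{H'}\mathcal E_H-\mathcal E_0\le\sum_t\omega_t\left(2\mathcal L_t-\tfrac1{16}\mathcal G_t\right).$$

Finally, (17) and $(2k+1)\omega^{2k}\le4^k$ give

$$\sum_t\omega_t\mathcal L_t\le\frac{8b\zeta}{1-4\zeta}\sum_t\omega_t\mathcal G_t\le\frac1{32}\sum_t\omega_t\mathcal G_t .$$

Hence $\omega^{H'}\mathcal E_H\le\mathcal E_0$, which is (5). ∎

### B.2 Proof of Lemma 7

Let $N_{ij}$ be the maximum of $|\sum_{f\in D}x_{if}x_{jf}|$ over all unions $D$ of at most $V$ intervals of features. This is an interference bound. Since $N_{ij}\le1$, we have $L\le\sqrt n$, which settles the case $\rho V>n$. Assume from now on that $\rho V\le n$.

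Fix $j$. Divide $[0,1]$ into consecutive intervals $J_f$ of lengths $x_{jf}^2$. For $E\subseteq[0,1]$, define a vector $z(E)$ by

$$z(E)_f=x_{jf}\,|J_f\cap E|/|J_f|,$$

with $z(E)_f=0$ when $x_{jf}=0$. The map $z$ is additive, and $\|z(E)\|^2\le|E|$. Each sum in the definition of $N_{ij}$ equals $x_i^\top z(E)$ for a union $E$ of at most $V$ intervals.

Let $\mathcal D_k$ be the set of dyadic intervals of length $2^{-k}$, and put $S_k(i)^2=\sum_{I\in\mathcal D_k}(x_i^\top z(I))^2$. Then

$$\sum_iS_k(i)^2\le\rho\sum_{I\in\mathcal D_k}\|z(I)\|^2\le\rho .$$

Let $k_0=\lceil\log_2V\rceil$ and $k_1=\lceil\log_2(n/\rho)\rceil\ge k_0$. Decompose $E$ greedily into dyadic intervals of levels $k_0,\dots,k_1$. Level $k_0$ has at most $2V$ intervals in all, and each later level contributes at most two intervals per component of $E$. The remainder has measure at most $2V2^{-k_1}\le2V\rho/n$. By Cauchy–Schwarz,

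$$N_{ij}\le\sqrt{2V}\sum_{k=k_0}^{k_1}S_k(i)+\sqrt{2V\rho/n}.$$

Taking the Euclidean norm over $i$ gives

$$L\le\sqrt{2V\rho}\,(k_1-k_0+2)\le\frac{\sqrt{2n}}\Lambda\,(2\log_2\Lambda+3)\le\frac{5\sqrt n\,(1+\log_2\Lambda)}\Lambda .\qquad∎$$

### B.3 Proof of Theorem 8

By Lemma 7, the left side of (4) is at most $25\cdot2^{-20}+2^{-15}<2^{-14}$. Apply Lemma 6. ∎

### B.4 Proof of Theorem 9

We use the following published fact. The indicators of a uniformly random subset $D$ of fixed size are negatively associated (Joag-Dev and Proschan, 1983), and so they obey Hoeffding's inequality (Dubhashi and Ranjan, 1998). Precisely, if $z_f\ge0$ and $\theta=\Pr(f\in D)$, then

$$\Pr\Big(\Big|\sum_fz_f(\mathbf 1[f\in D]-\theta)\Big|>s\Big)\le2\exp\Big(-2s^2\big/\sum_fz_f^2\Big). \tag{19}$$

Fix points $i$ and $j$ owned by different cores. Fix also the positions, in the access sequences of those cores, at which the read of $i$ and the write of $j$ begin. There are at most $4n^2H^2\ell^2$ such choices. Since the schedule is clocked, the set $D$ of seen features now depends only on the permutation.

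List $\operatorname{supp}x_i\cup\operatorname{supp}x_j$ in the permuted order. Condition on which places in this list hold common features, which hold features of $i$ only, and which hold features of $j$ only. This determines the access times at each common place, and hence which common places are seen. The common features are still assigned to their places uniformly. So $D$ is a uniformly random subset of them, of fixed size.

Put $z_f=x_{if}x_{jf}$ and $t=2\sqrt{\ln(4nH\ell/\eta)}$. Apply (19) separately to the positive and negative parts of $z$, with $s=t\|z\|/2$. Except with probability $4e^{-t^2/2}$, the seen part is within $t\|z\|$ of $\theta\,x_i^\top x_j$. The missed part is then within $t\|z\|$ of $(1-\theta)\,x_i^\top x_j$.

Earlier updates by the reader's own core are wholly seen. A union bound therefore shows that, with probability at least $1-\eta$,

$$N_{ij}=|x_i^\top x_j|+t\Big(\sum_fx_{if}^2x_{jf}^2\Big)^{1/2}$$

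is an interference bound for all outcomes of the draws.

We have $\|X^\top x_j\|^2\le\rho$, and every row of $X$ has squared norm at most $\rho$. Hence

$$L\le(1+t)\sqrt\rho\le3\sqrt{\rho\ln(4nH\ell/\eta)} .$$

The left side of (4) is then at most $9\cdot2^{-20}+2^{-15}<2^{-14}$, and Lemma 6 applies. ∎
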